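# CONVEX CONES OF STARTING VECTORS FOR THE SAUNDERS–SIMON–YIP TRIDIAGONALIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The orthogonal tridiagonalization behind USYMLQ and USYMQR takes a real nonsingular matrix $A$, a right-hand side $b$, and a free second starting vector $c$. We ask for which $c$ the tridiagonal matrix has positive pivots, as it does in the method of conjugate gradients. For every $k$, the vectors $c$ whose first $k$ pivots are positive form a convex cone. When nonempty, it is the hyperbolicity cone of a polynomial of degree $k$. All pivots up to termination are positive if and only if $c$ is a nonnegative combination of $A^*b$ and Tikhonov solutions $(A^*A+tI)^{-1}A^*b$, $t\ge0$. If the first $k+1$ pivots are positive, then the $k$th residual norm of USYMQR is at most that of LSQR, and the residual of $Ax=b$ or of $A^*y=c$ satisfies a bound whose rate depends on the square root of the condition number of $A$. All results assume exact arithmetic.

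**Key words.** orthogonal tridiagonalization, USYMQR, LSQR, hyperbolic polynomials, Stieltjes functions

**AMS subject classifications.** 65F10, 15B48

## 1. Introduction

Much of the good behavior of the method of conjugate gradients (CG) can be traced to one fact: the tridiagonal matrix that it builds has positive pivots. This is why the iterates always exist, why the Ritz values stay away from zero, and why the estimates of $b^*A^{-1}b$ increase monotonically. It is also why the number of steps grows only like the square root of the condition number $\kappa$.

Saunders, Simon, and Yip [15] reduce an unsymmetric matrix to tridiagonal form $P^*AQ=T$, with $P$ and $Q$ orthogonal, and derive from this the solvers USYMLQ and USYMQR. The right-hand side $b$ fixes the first column of $P$. The first column of $Q$ is a multiple of a vector $c$ that the user may choose. For the one choice $c=(A^*A)^{-1/2}A^*b$, which we call the *polar vector*, they show that $T$ is symmetric positive definite and that USYMLQ becomes CG for $(A^*A)^{1/2}$ [15, Thm. 4]. They suggest that an approximation to this vector might also serve.

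Positive pivots do not require symmetry, however. We therefore ask: *for which second starting vectors are the pivots of $T$ positive, and what does positivity imply for the solvers?*

We have not found this question in later work on the process. Reichel and Ye [14] illustrate by computed examples the benefit of choosing $c$. Golub, Stoll, and Wathen [7] use the process to approximate $c^*A^{-1}b$. Vandebril [18] studies the symmetry of $T$ for normal matrices, and [2], [11] treat saddle-point and quasi-definite systems. The only general comparison with LSQR [13] that we know from this literature follows from [15, § 2]: $2k$ steps of USYMQR are at least as good as $k$ steps of LSQR. The two methods need the same matrix-vector products per step, so this comparison concedes a factor of two.

The pivots are introduced in § 2. They are complicated functions of $c$, but in § 3 we show that their signs behave as if they came from a symmetric matrix depending linearly on $c$. In particular, the vectors whose first $k$ pivots are positive form a convex cone. In § 4 we identify the vectors for which all pivots are positive. They form the cone generated by the Tikhonov regularization path and its two end directions, $A^{-1}b$ and $A^*b$.

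Section 5 draws the consequences for convergence. If the first $k+1$ pivots are positive, the factor of two disappears at step $k$, and one of the systems $Ax=b$, $A^*y=c$ satisfies a residual bound with the $\sqrt\kappa$ rate. We also show that the polar vector keeps its convergence curve, up to an explicit algebraic factor, when a nonnegative combination of Tikhonov solutions is added to it. Examples are given in § 6. The tools are classical, and we credit them where they are used.

## 2. The pivots of the tridiagonalization process

Throughout, $A$ is a real nonsingular $n\times n$ matrix, $b\ne0$, and $^*$ denotes the transpose. Norms are Euclidean, initial guesses are zero, and arithmetic is exact. The extreme singular values of $A$ are $\sigma_{\min}$ and $\sigma_{\max}$, and
$$\kappa=\frac{\sigma_{\max}}{\sigma_{\min}},\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

Given $c\neq0$, the process of [15] sets $p_0=q_0=0$, $\beta_1p_1=b$, $\gamma_1q_1=c$, and
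$$\beta_{j+1}p_{j+1}=Aq_j-\alpha_jp_j-\gamma_jp_{j-1},\tag{2.1a}$$
$$\gamma_{j+1}q_{j+1}=A^*p_j-\alpha_jq_j-\beta_jq_{j-1}.\tag{2.1b}$$
Here $\alpha_j=p_j^*Aq_j$, and each $\beta_j$ and $\gamma_j$ is the norm of the corresponding right-hand side. The process stops at the first index $N$ with $\beta_{N+1}\gamma_{N+1}=0$.

For $k\le N$ the matrices $P_k=(p_1,\dots,p_k)$ and $Q_k=(q_1,\dots,q_k)$ have orthonormal columns [15, § 2]. The matrix $T_k=P_k^*AQ_k$ is tridiagonal, with diagonal entries $\alpha_j$, subdiagonal entries $\beta_j$, and superdiagonal entries $\gamma_j$, and
$$AQ_k=P_kT_k+\beta_{k+1}p_{k+1}e_k^*,\qquad A^*P_k=Q_kT_k^*+\gamma_{k+1}q_{k+1}e_k^*.\tag{2.2}$$
For $k=N$ one of the two remainder terms vanishes. Hence the singular values of $T_N$, and the moduli of its eigenvalues, lie in $[\sigma_{\min},\sigma_{\max}]$.

USYMQR minimizes $\|b-Ax\|$ over span$(Q_k)$ and $\|c-A^*y\|$ over span$(P_k)$. We denote the two residuals by $r_k$ and $\tilde r_k$. If $T_k$ is nonsingular, USYMLQ provides the Galerkin iterate $x_k^{\rm cg}=\beta_1Q_kT_k^{-1}e_1$.

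A positive diagonal similarity takes $T_k$ to the symmetric tridiagonal matrix $J_k$ with offdiagonal entries $\sqrt{\beta_j\gamma_j}$. The eigenvalues of $T_k$ are therefore real and simple. Let $\nu_k(c)$ be the number of negative ones. The minors $\tau_k=\det T_k$ satisfy
$$\tau_k=\alpha_k\tau_{k-1}-\beta_k\gamma_k\tau_{k-2},\qquad \tau_0=1,\quad\tau_{-1}=0,\tag{2.3}$$
and the *pivots* are the ratios $\tau_k/\tau_{k-1}$. If $\tau_1,\dots,\tau_k$ are nonzero, then $\nu_k(c)$ counts the negative pivots among the first $k$.

For fixed $A$ and $b$ we define
$$\mathcal C_k=\{c\ne0:\ N\ge k\ \text{ and }\ \tau_1,\dots,\tau_k>0\}.$$
We call $c$ *definite* if all $N$ of its pivots are positive.

The signs of the minors can be read from polynomials in $c$. Put $K_1=b$, $L_1=c$, and
$$K_{k+1}=(b,\ AL_k),\qquad L_{k+1}=(c,\ A^*K_k).\tag{2.4}$$
Thus $K_k=(b,Ac,AA^*b,\dots)$ and $L_k=(c,A^*b,A^*Ac,\dots)$. Exactly $k$ of these $2k$ columns are linear in $c$, and the others do not involve $c$. Hence
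$$D_k(c)=\det(K_k^*AL_k)$$
is a homogeneous polynomial of degree $k$, possibly zero.

**LEMMA 1.** *We have $N\ge k$ if and only if $K_k$ and $L_k$ both have rank $k$. In that case $P_k$ and $Q_k$ are their Gram–Schmidt orthonormalizations, and $D_k(c)$ is a positive multiple of $\tau_k$. Otherwise $D_k(c)=0$.*

*Proof.* Suppose that $k\le N$, $K_k=P_kR_k$, and $L_k=Q_k\tilde R_k$, where $R_k$ and $\tilde R_k$ are upper triangular with positive diagonals. This is true for $k=1$. By (2.2) and (2.4), the last column of $K_{k+1}$ is a vector in span$(P_k)$ plus a positive multiple of $\beta_{k+1}p_{k+1}$. The corresponding statement holds for $L_{k+1}$. So the factorizations extend to $k+1$ if $k<N$, and one of the two matrices is rank deficient if $k=N$. Finally, $K_k^*AL_k=R_k^*T_k\tilde R_k$. □

It follows that $\mathcal C_k=\{c: D_1(c),\dots,D_k(c)>0\}$. It also follows that $N\ge k$ is an open condition on $(b,c)$, under which $T_k$ is continuous in $(b,c)$.

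Multiplying $c$ by a positive number leaves $T_k$ unchanged. Replacing $c$ by $-c$ changes $K_k$ and $L_k$ into $K_k\Sigma$ and $-L_k\Sigma$, where $\Sigma={\rm diag}(1,-1,1,\dots)$. It therefore changes $T_k$ into $-\Sigma T_k\Sigma$, and
$$\nu_k(-c)=k-\nu_k(c)\qquad\text{if }D_k(c)\ne0.\tag{2.5}$$

Let $\mathcal U={\rm span}(b,AA^*b,(AA^*)^2b,\dots)$ and $\mathcal V=A^*\mathcal U$, so that $A\mathcal V=\mathcal U$. The common dimension $m$ of these spaces is the number of distinct singular values represented in $b$. For the polar vector
$$c^{\rm pol}=(A^*A)^{-1/2}A^*b,$$
the proof of [15, Thm. 4] shows that $T_k$ is the Lanczos matrix of $(A^*A)^{1/2}$ with starting vector $c^{\rm pol}$. Hence $N=m$ and $c^{\rm pol}\in\mathcal C_m$.

## 3. Convexity in the second starting vector

The matrix $K_k^*AL_k$ is in general neither symmetric nor affine in $c$, so there is no evident reason for $\mathcal C_k$ to be convex. The reason turns out to be a counting argument. Along a line from $-\mathcal C_k$ to $\mathcal C_k$, all $k$ eigenvalues of $T_k$ must change sign, and $D_k$ has only $k$ zeros at which this can happen.

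**THEOREM 1.** (a) *If $D_k$ is nonzero at $c$, $c'$, and $c+c'$, then*
$$\nu_k(c+c')\le\nu_k(c)+\nu_k(c').$$

(b) *Let $c'\in\mathcal C_k$ and $c\in\mathbb R^n$. Then $s\mapsto D_k(c+sc')$ has $k$ real zeros, counted with multiplicity. For $k\geq 2$ they are weakly interlaced by the zeros of $D_{k-1}(c+sc')$. If $D_k(c)\ne0$, exactly $\nu_k(c)$ of them are positive.*

*Proof.* Assume first that $N\ge k$ for every vector on the line $c+sc'$, and write $\nu(s)=\nu_k(c+sc')$. The polynomial $D_k(c+sc')$ has leading coefficient $D_k(c')\ne0$, so it has at most $k$ real zeros. Between them $\nu$ is constant. Across one of them $\nu$ changes by at most one, because the eigenvalues of $T_k$ are continuous and simple. By scaling, continuity, and (2.5), the values for large $|s|$ are
$$\nu(+\infty)=\nu_k(c'),\qquad \nu(-\infty)=k-\nu_k(c').$$

In case (a), neither $0$ nor $1$ is a zero. Counting zeros in the three intervals that they determine gives
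$$\begin{aligned}k&\ge[\nu(-\infty)-\nu(0)]+[\nu(1)-\nu(0)]+[\nu(1)-\nu(+\infty)]\\&=k+2\,[\nu_k(c+c')-\nu_k(c)-\nu_k(c')].\end{aligned}$$

In case (b), $\nu$ falls from $k$ to $0$. There must then be $k$ distinct real zeros, and $\nu$ falls by one at each. So, away from the zeros, $\nu(s)$ is the number of zeros greater than $s$. The same holds with $k-1$ in place of $k$. Cauchy's interlacing theorem for $J_{k-1}$ and $J_k$ gives $\nu_{k-1}\le\nu_k\le\nu_{k-1}+1$, which says that the two sets of zeros interlace.

It remains to remove the assumption on the line. Let $A'$ be a nonsingular symmetric tridiagonal matrix of order $k$ with nonzero offdiagonal entries. Replace $A,b,c,c'$ by
$$\begin{bmatrix}A&0\\0&A'\end{bmatrix},\qquad\begin{bmatrix}b\\ \varepsilon e_1\end{bmatrix},\qquad\begin{bmatrix}c\\ \varepsilon e_1\end{bmatrix},\qquad\begin{bmatrix}c'\\0\end{bmatrix}.$$
At every point of the new line, the last $k$ rows of both $K_k$ and $L_k$ form the matrix $\varepsilon(e_1,A'e_1,\dots,A'^{\,k-1}e_1)$. This is nonsingular for $\varepsilon\ne0$, so $N\ge k$ on the whole line. The hypotheses of (a) or (b) persist for small $\varepsilon$, and the conclusions therefore hold for the enlarged problem.

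Now let $\varepsilon\to0$. The polynomials in $s$ converge to the original ones without loss of degree, so their zeros converge. At any vector where the original $D_k$ is nonzero, the enlarged $T_k$ converges to the original nonsingular $T_k$, so $\nu_k$ is eventually the same. All conclusions pass to the limit. □

**THEOREM 2.** *The set $\mathcal C_k$ is an open convex cone. It is nonempty if and only if $k\le m$. For every $c'\in\mathcal C_k$,*
$$\mathcal C_k=\{c:\ D_k(c+sc')\ne0\text{ for all }s\ge0\}.\tag{3.1}$$

*Proof.* Theorem 1(b) shows that $\mathcal C_k$ is contained in the right side of (3.1). Conversely, let $c$ belong to the right side. By repeated interlacing, the zeros of $D_j(c+sc')$ are negative for every $j\le k$. The leading coefficients $D_j(c')$ are positive, so $c+sc'\in\mathcal C_k$ for all $s\ge0$. This proves both (3.1) and convexity.

If $k\le m$, then $c^{\rm pol}\in\mathcal C_k$. For the converse, let $H_U$ and $H_V$ be the orthogonal reflections that fix $\mathcal U$ and $\mathcal V$ and reverse their orthogonal complements. Then $H_UA=AH_V$ and $H_Ub=b$. Replacing $c$ by $H_Vc$ changes $K_j$ and $L_j$ into $H_UK_j$ and $H_VL_j$, and so leaves every $D_j$ unchanged. If $c\in\mathcal C_k$, convexity now gives $(c+H_Vc)/2\in\mathcal C_k\cap\mathcal V$. For this vector $L_k$ has $k$ independent columns in $\mathcal V$. Hence $k\le m$. □

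In the terminology of Gårding [6], $D_k$ is a hyperbolic polynomial for $k\le m$, and $\mathcal C_k$ is its hyperbolicity cone. Convexity and inequalities of Weyl type are known consequences of hyperbolicity [6], [17]. The new point is that these determinants are hyperbolic.

## 4. Definite vectors and relation to Tikhonov regularization

For $c=A^{-1}b$ and for $c=A^*b$ the process stops after one positive pivot. These are the end directions of the Tikhonov path
$$x_t=(A^*A+tI)^{-1}A^*b,\qquad0\le t<\infty.$$
The polar vector is a mixture of the points on this path, since
$$\lambda^{-1/2}=\frac1\pi\int_0^\infty\frac{t^{-1/2}\,dt}{\lambda+t}.$$
We will show that such mixtures are exactly the definite vectors.

A *Stieltjes function* is a function on $\lambda>0$ of the form
$$f(\lambda)=w+\int_{[0,\infty)}\frac{d\mu(t)}{\lambda+t},\qquad w\ge0,\quad\mu\ge0,\quad\int\frac{d\mu(t)}{1+t}<\infty.\tag{4.1}$$
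Here $w=f(\infty)$ and $\mu(\{0\})=\lim_{\lambda\downarrow0}\lambda f(\lambda)$. The function $f$ is nonincreasing, and $\lambda f$ is nondecreasing. It is rational exactly when $\mu$ has finite support. We use two classical facts.

- If $f\ne0$ is a Stieltjes function, so is $1/(\lambda f)$ [16, Chaps. 6 and 7].
- An odd real rational function that is analytic with positive real part in ${\rm Re}\,z>0$ has the form $wz+\sum_jw_jz/(z^2+t_j)$ with $w,w_j,t_j\ge0$. This is Foster's theorem [4].

The next lemma is a form of the Hermite–Biehler theorem; see [5, Chap. XV].

**LEMMA 2.** *Let $\pi(z)=g(z^2)-zh(z^2)$ be a nonconstant real polynomial with all its zeros in ${\rm Re}\,z>0$. Then $g$ and $h$ have no positive zeros, and $g/(\lambda h)$ and $h/g$ are rational Stieltjes functions.*

*Proof.* The function $W=\pi(z)/\pi(-z)$ has modulus less than one in ${\rm Re}\,z>0$, and
$$2g(z^2)=\pi(-z)(1+W),\qquad 2zh(z^2)=\pi(-z)(1-W).$$
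Neither expression vanishes there. Their quotient and its reciprocal are odd and have positive real part. Apply Foster's theorem and divide by $z$. □

To obtain such a polynomial from the process, set $\pi_0=\tilde\pi_0=0$, $\pi_1=1/\beta_1$, $\tilde\pi_1=1/\gamma_1$, and for $j=1,\dots,N$ let
$$\beta_{j+1}\pi_{j+1}=z\tilde\pi_j-\alpha_j\pi_j-\gamma_j\pi_{j-1},\qquad\gamma_{j+1}\tilde\pi_{j+1}=z\pi_j-\alpha_j\tilde\pi_j-\beta_j\tilde\pi_{j-1}.\tag{4.2}$$
In the last step we replace $\beta_{N+1}$ and $\gamma_{N+1}$ by $1$ and call the results $\pi$ and $\tilde\pi$. Both have degree exactly $N$.

**LEMMA 3.** *Each of $\pi$ and $\tilde\pi$ has no zero on the imaginary axis and exactly $\nu_N(c)$ zeros in ${\rm Re}\,z<0$.*

*Proof.* Write $T=T_N$. Let $u(z)$ and $v(z)$ be the column vectors with entries $\pi_j(z)$ and $\tilde\pi_j(z)$, $1\le j\le N$. Then (4.2) reads
$$T^*u(z)=zv(z)-\pi(z)e_N,\qquad Tv(z)=zu(z)-\tilde\pi(z)e_N.$$
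Suppose $\pi(z)=0$ with ${\rm Re}\,z=0$. Then also $\pi(-z)=0$, because $\pi$ is real. The pairs $(u(z),v(z))$ and $(u(-z),-v(-z))$ are linearly independent, as their first entries show. Both satisfy $T^*u=zv$ and $Tv-zu\in{\rm span}(e_N)$. A nontrivial combination therefore satisfies $T^*u=zv$ and $Tv=zu$. This makes $z^2\le0$ an eigenvalue of $T^*T$ or $TT^*$, which is impossible since $T$ is nonsingular.

Now replace $(\beta_j,\gamma_j)$, for $1\le j\le N$, by
$$(\beta_j^{1-s}\gamma_j^s,\ \beta_j^s\gamma_j^{1-s}),\qquad0\le s\le\tfrac12.\tag{4.3}$$
By (2.3), $\det T$ does not change, so the preceding argument applies for every $s$. The polynomial $\pi$ varies continuously and keeps its degree. Its number of zeros in ${\rm Re}\,z<0$ is therefore constant. At $s=1/2$ we have $\pi_j=\tilde\pi_j$ for all $j$, and $\pi$ is a positive multiple of $\det(zI-J_N)$. The proof for $\tilde\pi$ is the same. □

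For the opposite direction we need one step of the Schur–Nevanlinna interpolation algorithm for Stieltjes functions; see [10] for this theory. In our setting it is a Richardson step on $Ax=b$ and $A^*y=c$ together.

**LEMMA 4.** *Let $f$ be a nonrational Stieltjes function and let $\theta>0$. Put $\tilde a=f(\theta)$ and $a=1/(\theta f(\theta))$. Then $\theta$ is the only positive zero of $1-a\lambda f(\lambda)$, and there is a nonrational Stieltjes function $f^+$ with*
$$f-\tilde a=(1-a\lambda f)\,f^+.\tag{4.4}$$
*Consequently, if $v=f(A^*A)A^*u$, then $u^+=u-aAv$ and $v^+=v-\tilde aA^*u$ satisfy $v^+=f^+(A^*A)A^*u^+$.*

*Proof.* By (4.1), $f-\tilde a=(\theta-\lambda)F$, where
$$F(\lambda)=\int\frac{d\mu(t)}{(\theta+t)(\lambda+t)}$$
is a nonrational Stieltjes function with $\lambda F\le\tilde a$. The Stieltjes function $1/(\lambda F)$ thus has constant term at least $1/\tilde a$. Hence
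$$G=\frac1\theta\left(\frac1{\lambda F}-\frac1{\tilde a}\right)$$
is a nonrational Stieltjes function. In particular $G>0$, so $\tilde a-\lambda F>0$. Take
$$f^+=\frac1{\lambda G}=\frac{F}{a(\tilde a-\lambda F)}.$$
The identity $1-a\lambda f=a(\theta-\lambda)(\tilde a-\lambda F)$ gives the first two assertions. The last follows from $u^+=(1-a\lambda f)(AA^*)u$ and $v^+=(f-\tilde a)(A^*A)A^*u$. □

**THEOREM 3.** *For $c\ne0$ the following are equivalent.*

(i) *The vector $c$ is definite.*

(ii) *The vector $c$ is a finite nonnegative combination of $A^*b$ and vectors $x_t$, $t\ge0$.*

(iii) *There is a Stieltjes function $f$ with $c=f(A^*A)A^*b$.*

*If they hold, then $N\le m$, and $c+sc^{\rm pol}\in\mathcal C_m$ for every $s>0$.*

*Proof.* Assume (i), and put
$$B=\begin{bmatrix}0&A\\A^*&0\end{bmatrix},\qquad d=\begin{bmatrix}b\\c\end{bmatrix}.$$
Comparing (4.2) with (2.1), we see by induction that $p_j$ is the upper half of $\pi_j(B)d$ and $q_j$ is the lower half of $\tilde\pi_j(B)d$. By Lemma 3, both $\pi$ and $\tilde\pi$ satisfy the hypothesis of Lemma 2.

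If $\beta_{N+1}=0$, the upper half of $\pi(B)d$ vanishes. With $\pi=g(z^2)-zh(z^2)$ this says that $g(AA^*)b=Ah(A^*A)c$. So $c=f(A^*A)A^*b$ with $f=g/(\lambda h)$.

If $\gamma_{N+1}=0$, the lower half of $\tilde\pi(B)d$ vanishes. With $\tilde\pi=g(z^2)-zh(z^2)$ this says that $g(A^*A)c=h(A^*A)A^*b$, and we take $f=h/g$. In both cases $f$ is a rational Stieltjes function, which gives (ii). Clearly (ii) implies (iii).

Assume (iii), at first with $f$ nonrational. We claim that the columns of $K_m$ span $\mathcal U$ and those of $L_m$ span $\mathcal V$. They certainly lie in these spaces, and the claim is clear for $m=1$.

For $m>1$, apply Lemma 4 to $(u,v)=(b,c)$, with $\theta$ an eigenvalue of $AA^*$ represented in $b$. The vector $u^+$ loses that eigencomponent and keeps the other $m-1$. By induction, the matrices $K_{m-1}$ and $L_{m-1}$ of the pair $(u^+,v^+)$ span the parts of $\mathcal U$ and $\mathcal V$ that belong to those $m-1$ eigenvalues. Their columns are combinations of the columns of $K_m$ and $L_m$, respectively. The first columns $b$ and $c$ supply the remaining component, since $f(\theta)>0$. This proves the claim. As $A\mathcal V=\mathcal U$, it follows that $D_m(c)\ne0$.

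For a general Stieltjes function $f$ and $s>0$, the function $f+s\lambda^{-1/2}$ is nonrational. Hence $D_m(c+sc^{\rm pol})\ne0$ for all $s>0$. So $\nu_m(c+sc^{\rm pol})$ is constant, and letting $s\to\infty$ shows that it is zero. Thus $c+sc^{\rm pol}\in\mathcal C_m$.

Since $c\in\mathcal V$, Lemma 1 gives $N\le m$. Letting $s\to0$ shows that the eigenvalues of $T_N$ are nonnegative. They are nonzero, so (i) holds. □

The pair $(1,f)$ is of the kind that occurs in Nikishin systems, and the spanning property just proved is a version of their Chebyshev property [12]. A related link between positive bidiagonal factorizations and multiple orthogonal polynomials is developed in [1].

It is proposed in [15, § 4] that the singular values of $T_k$ be used to approximate those of $A$. In general $T_k$ can be singular, however well conditioned $A$ is. Positive pivots restore the behavior familiar from the Lanczos process.

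**THEOREM 4.** *If $c\in\mathcal C_{k+1}$, the singular values of $T_k$ and $T_{k+1}$ are simple and strictly interlace. If $c$ is definite, the singular values of every $T_k$ lie in $[\sigma_{\min},\sigma_{\max}]$.*

*Proof.* Let $T$ be any tridiagonal matrix of order $l$ with positive offdiagonal entries and positive eigenvalues. The process for $(T,e_l,e_l)$ returns $T$ with its rows and columns reversed. By Theorem 3, $e_l=f(T^*T)T^*e_l$ with $f>0$.

Let $Tv=\sigma u$ and $T^*u=\sigma v$, with $\sigma>0$ and $(u,v)\ne0$. Multiplying the last formula for $e_l$ by $v^*$ shows that the last entries satisfy $v_l=\sigma f(\sigma^2)u_l$. If both were zero, back substitution would give $u=v=0$. Hence $u_lv_l>0$. In particular $\sigma$ is simple, since otherwise some such pair would have $u_l=0$.

Suppose that $T_k$ and $T_{k+1}$ share a singular value $\sigma$, with pairs $(u',v')$ and $(u,v)$. After appending zeros to $u'$ and $v'$ we have
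$$T_{k+1}v'=\sigma u'+\beta_{k+1}v_k'e_{k+1},\qquad T_{k+1}^*u'=\sigma v'+\gamma_{k+1}u_k'e_{k+1}.$$
Multiplying by $u^*$ and $v^*$, respectively, and adding gives
$$\beta_{k+1}v_k'u_{k+1}+\gamma_{k+1}u_k'v_{k+1}=0.$$
This is impossible, because the product of the two terms is positive.

The $2k+1$ singular values therefore remain distinct throughout the deformation (4.3). At its end they are the eigenvalues of $J_k$ and $J_{k+1}$, which interlace. This proves the first assertion. The second follows by comparison with $T_N$. □

## 5. Convergence when the pivots are positive

We obtain comparison residuals by repeating the step of Lemma 4. Let $f_0=f$ be a nonrational Stieltjes function, and let $\theta_1,\dots,\theta_k>0$, where $k\ge1$. Applying the lemma to $f_{j-1}$ at $\theta_j$ produces $f_j=f_{j-1}^+$ and positive numbers $a_j,\tilde a_j$ with $a_j\tilde a_j=1/\theta_j$.

For any $b$ and $c$, whether or not they are related by $f$, set $u_0=b$, $v_0=c$, and
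$$u_j=u_{j-1}-a_jAv_{j-1},\qquad v_j=v_{j-1}-\tilde a_jA^*u_{j-1}.\tag{5.1}$$
If $k\le N$, then $v_0,\dots,v_{k-1}\in{\rm span}(Q_k)$ by (2.2). Therefore
$$\|r_k\|\le\|u_k\|.\tag{5.2}$$

The steps can be reversed by means of
$$(I-AA^*/\theta_j)u_{j-1}=u_j+a_jAv_j,\qquad(I-A^*A/\theta_j)v_{j-1}=v_j+\tilde a_jA^*u_j.$$
With $\chi(\lambda)=\prod_{j=1}^k(1-\lambda/\theta_j)$, induction gives
$$\chi(AA^*)b=\phi_k(AA^*)u_k+\psi_k(AA^*)Av_k,\tag{5.3}$$
where $\phi_0=1$, $\psi_0=0$, and
$$\phi_j=\phi_{j-1}+\tilde a_j\lambda\psi_{j-1},\qquad\psi_j=\psi_{j-1}+a_j\phi_{j-1}.\tag{5.4}$$
Put $\bar a=a_1+\dots+a_k$. A further induction on (5.4) shows that
$$\phi_k\ge1,\qquad\bar a\le\psi_k\le\bar a\phi_k\qquad(\lambda\ge0).\tag{5.5}$$

We first compare USYMQR with LSQR, whose $k$th residual we denote by $r_k^{\rm LSQR}$. The first hypothesis below can be checked during a run by (2.3), and it says nothing about later pivots.

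**THEOREM 5.** *Suppose that $c\in\mathcal C_{k+1}$, or that $c$ is definite and $k\le N$. Then*
$$\|r_k\|\le\|r_k^{\rm LSQR}\|.$$

*Proof.* Let $c\in\mathcal C_{k+1}$ and $k\ge1$. Then $k<m$ by Theorem 2. The LSQR residual is $\chi(AA^*)b$, where $\chi(0)=1$ and $\chi$ is an orthogonal polynomial of degree $k$ for a positive measure on the spectrum of $AA^*$. Its zeros $\theta_1,\dots,\theta_k$ are therefore positive.

We choose $f$ from the projected problem. Put $T=T_{k+1}$. The process for $(T,\beta_1e_1,\gamma_1e_1)$ returns $T$ and has $k+1$ positive pivots. This remains true if a small positive multiple of the polar vector of $(T,\beta_1e_1)$ is subtracted from $\gamma_1e_1$. Applying Theorem 3 and adding that multiple back, we obtain
$$\gamma_1e_1=f(T^*T)T^*\beta_1e_1$$
with a nonrational Stieltjes function $f$.

Run (5.1) with this $f$ and these $\theta_j$, both for $(A,b,c)$ and for $(T,\beta_1e_1,\gamma_1e_1)$. The vectors $\hat u_j,\hat v_j$ of the second run vanish beyond entry $j+1$. By (2.2), $u_j=P_{k+1}\hat u_j$ and $v_j=Q_{k+1}\hat v_j$ for $j\le k$. Lemma 4 then gives
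$$u_k^*Av_k=\hat u_k^*T\hat v_k=\hat u_k^*Tf_k(T^*T)T^*\hat u_k\ge0.\tag{5.6}$$

Next, for $\lambda\ge0$ and all real $\xi,\eta$,
$$(\phi_k\xi+\psi_k\eta)^2\ge\xi^2+2\bar a\xi\eta.\tag{5.7}$$
Indeed, the difference is a quadratic form with diagonal entries $\phi_k^2-1$ and $\psi_k^2$ and with determinant
$$\psi_k(\bar a\phi_k-\psi_k)+\bar a(\phi_k\psi_k-\bar a).$$
All three are nonnegative by (5.5). Apply (5.7) to the components of $u_k$ and $Av_k$ in an orthonormal eigenbasis of $AA^*$, and sum. By (5.3), (5.6), and (5.2),
$$\|r_k^{\rm LSQR}\|^2\ge\|u_k\|^2+2\bar a\,u_k^*Av_k\ge\|r_k\|^2.$$

Finally, let $c$ be definite and $k\le N$. If $k<m$, apply the result to $c+sc^{\rm pol}\in\mathcal C_m$ and let $s\to0$. The residual is continuous at $c$ because $AL_k$ has full rank. If $k=m$, then span$(Q_k)=\mathcal V$ contains $A^{-1}b$, and $r_k=0$. □

The standard bound for LSQR has the rate $(\kappa-1)/(\kappa+1)$. Positive pivots give the faster rate $\rho$ for at least one of the two systems.

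**THEOREM 6.** (a) *If $c\in\mathcal C_{k+1}$ and $k\ge1$, then*
$$\frac{\|r_k\|}{\|b\|}\,\frac{\|\tilde r_k\|}{\|c\|}\le4(1+\kappa)\rho^{2k}.$$

(b) *If $c$ is definite, then $c^*x_k^{\rm cg}$ increases with $k$, and for $1\le k\le N$,*
$$0\le c^*A^{-1}b-c^*x_k^{\rm cg}\le4\rho^{2k}\,c^*A^{-1}b.$$

*Proof.* By (2.3), the vector with entries $(-1)^j\tau_j/(\beta_2\cdots\beta_{j+1})$, $0\le j\le k$, spans the orthogonal complement of the first $k$ columns of $T_{k+1}$. Hence
$$\frac{\|b\|^2}{\|r_k\|^2}=\sum_{j=0}^k\frac{\tau_j^2}{(\beta_2\cdots\beta_{j+1})^2}.$$
The same formula with $\gamma_i$ in place of $\beta_i$ gives $\|c\|^2/\|\tilde r_k\|^2$. With $\sqrt{\beta_i\gamma_i}$ it gives $\omega^{-2}$, where $\omega$ is the minimum of $\|\pi(J_N)e_1\|$ over polynomials of degree at most $k$ with $\pi(0)=1$. By the Cauchy–Schwarz inequality, the left side in (a) is at most $\omega^2$.

Take for $\pi$ the Chebyshev polynomial of degree $k$ for $[\sigma_{\min},\sigma_{\max}]$, normalized by $\pi(0)=1$. It is bounded by $2\rho^k$ on that interval [8, § 3.1]. The vector $y=\pi(J_N)e_1$ vanishes beyond entry $k+1$, and $J_{k+1}$ is positive definite, so $y^*J_Ny\ge0$.

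Split $y=y_++y_-$ along the positive and negative eigenspaces of $J_N$. The moduli of the eigenvalues lie in $[\sigma_{\min},\sigma_{\max}]$. Hence $\|y_+\|\le2\rho^k$ and $\sigma_{\min}\|y_-\|^2\le\sigma_{\max}\|y_+\|^2$. Thus $\omega^2\le\|y\|^2\le4(1+\kappa)\rho^{2k}$, which proves (a).

For (b), note that $c^*x_k^{\rm cg}=\beta_1\gamma_1e_1^*J_k^{-1}e_1$. For $k=N$ this equals $c^*A^{-1}b$, whichever remainder vanishes in (2.2). The difference in (b) is therefore $\beta_1\gamma_1$ times the squared energy norm of the error after $k$ steps of CG on $J_Nz=e_1$. The matrix $J_N$ is positive definite with condition number at most $\kappa$. The claims follow from the monotonicity of that error and its Chebyshev bound [8, § 3.1]. □

Theorem 6(a) does not say which system converges quickly. It is $Ax=b$ if $c$ contains a definite share of the polar vector, in the following sense. Let $r_k^{\rm pol}$ be the USYMQR residual for $c=c^{\rm pol}$, and note that $\|c^{\rm pol}\|=\|b\|$.

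**THEOREM 7.** *Let $\|c\|=\|b\|$ and $c=\delta c^{\rm pol}+c'$, where $\delta>0$ and $c'$ is definite or zero. Then $N=m$, and for $1\le k\le m$,*
$$\|r_k\|\le2\sqrt{k\kappa^3/\delta}\;\|r_k^{\rm pol}\|\le4\sqrt{k\kappa^3/\delta}\;\rho^k\|b\|.$$

*Proof.* By Theorem 3, $N=m$ and $c=f(A^*A)A^*b$, where $f-\delta\lambda^{-1/2}$ is a Stieltjes function.

For the polar vector, $K_{k+1}$ is the Krylov matrix of $H=(AA^*)^{1/2}$ and $b$. So $r_k^{\rm pol}=\pi(H)b$, where $\pi$ is the minimal residual polynomial of the positive-definite matrix $H$. This gives the second inequality. Moreover $\pi(z)=\prod_{j=1}^k(1-z/\xi_j)$ with distinct $\xi_j\in[\sigma_{\min},\sigma_{\max}]$.

Run (5.1) with $f$ and $\theta_j=\xi_j^2$. By Lemma 4, $Av_k=(\lambda f_k)(AA^*)u_k$, so (5.3) becomes
$$\chi(AA^*)b=(\phi_k+\lambda f_k\psi_k)(AA^*)u_k.$$
At a singular value $\sigma$, the component of $u_k$ is thus at most $|\chi(\sigma^2)|/\phi_k(\sigma^2)$ times that of $b$ in modulus. At $\lambda=\sigma^2$, (5.4) and the Cauchy–Schwarz inequality give
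$$\phi_j\psi_j\ge(1+\sigma/\xi_j)^2\phi_{j-1}\psi_{j-1}.$$
Also $\phi_1\psi_1=a_1$, $\bar a\phi_k^2\ge\phi_k\psi_k$, and $\chi(\sigma^2)=\pi(\sigma)\prod_j(1+\sigma/\xi_j)$. Therefore
$$\frac{\chi(\sigma^2)^2}{\phi_k(\sigma^2)^2}\le\pi(\sigma)^2\Big(1+\frac\sigma{\xi_1}\Big)^2\frac{\bar a}{a_1}=\pi(\sigma)^2(\xi_1+\sigma)^2f(\xi_1^2)\,\bar a.\tag{5.8}$$

We bound the last two factors. Since $\lambda f$ is nondecreasing,
$$\sigma_{\min}^2f(\sigma_{\min}^2)\|b\|^2\le b^*Ac\le\sigma_{\max}\|b\|^2.$$
Since $f$ is nonincreasing, it follows that $f(\xi_1^2)\le\sigma_{\max}/\sigma_{\min}^2$.

To bound $\bar a$, write $M(f)=\lim_{\lambda\downarrow0}\lambda f(\lambda)$. By (4.4), $M(f)=(1-aM(f))M(f^+)$. If $M(f)>0$, then $M(f^+)>0$ and $1/M(f)=a+1/M(f^+)$. Because the $\theta_j$ are distinct, (4.4) also shows that $a_1,\dots,a_k$ depend only on the values $f(\theta_1),\dots,f(\theta_k)$. Hence
$$\bar a\le1/M(\hat f)$$
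for every nonrational Stieltjes function $\hat f$ that takes the same values and has $M(\hat f)>0$.

Write $\pi=g(z^2)-zh(z^2)$. By Lemma 2, $g/(\lambda h)$ is a Stieltjes function. It agrees with $\lambda^{-1/2}$ at every $\theta_j$, and
$$M\big(g/(\lambda h)\big)=\Big(\sum_j\xi_j^{-1}\Big)^{-1}\ge\sigma_{\min}/k.$$
For $0<\delta'<\delta$ we may therefore take $\hat f=f+\delta'\big(g/(\lambda h)-\lambda^{-1/2}\big)$. Letting $\delta'\to\delta$ gives $\bar a\le k/(\delta\sigma_{\min})$.

The right side of (5.8) is thus at most $4k\kappa^3\pi(\sigma)^2/\delta$. Summing over the components and using (5.2) proves the first inequality. □

Theorem 7 gives a precise sense in which the suggestion of [15] is correct. The vector $c$ need not be close to the polar vector in norm. It is enough that the difference $c-\delta c^{\rm pol}$ lie in the Tikhonov cone. The resulting bound on the number of steps grows only logarithmically with $1/\delta$.

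## 6. Examples

The following examples are exact. They illustrate the cones, the sharpness of the hypothesis in Theorem 5, and a class of unsymmetric problems with positive pivots.

*Example 1.* Let $A={\rm diag}(1,2,3)$ and $b=(1,1,1)^*$, so that $c^{\rm pol}=b$. Then
$$\begin{aligned}D_1&=c_1+2c_2+3c_3,\\D_2&=(c_1+2c_2+3c_3)(c_1+8c_2+27c_3)-14(c_1^2+4c_2^2+9c_3^2),\\D_3&=6\,(16c_2-5c_1-9c_3)(16c_1c_3-5c_2c_3-9c_1c_2).\end{aligned}$$
The cone $\mathcal C_1$ is a half-space, and $\mathcal C_2$ is an elliptic cone. The quadratic factor of $D_3$ vanishes on the Tikhonov path
$$x_t=\Big(\frac1{1+t},\ \frac2{4+t},\ \frac3{9+t}\Big)^*.$$
The linear factor vanishes on the plane spanned by $A^{-1}b$ and $A^*b$. A cross section of $\mathcal C_3$ is thus the region between an arc of a conic and its chord. Table 1 shows the interlacing of Theorem 1 along one line.

TABLE 1. *Zeros of $D_k(e_2+sc^{\rm pol})$ in Example 1.*

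| $k$ | Polynomial | Zeros |
|---|---|---|
| 1 | $6s+2$ | $-1/3$ |
| 2 | $20s^2+8s-40$ | $(-1\pm\sqrt{51})/5$ |
| 3 | $24s(s+8)(s-7)$ | $-8,\ 0,\ 7$ |

*Example 2.* The hypothesis $c\in\mathcal C_{k+1}$ in Theorem 5 cannot be weakened to $c\in\mathcal C_k$. Let $A={\rm diag}(1,2,\dots,k,-1)$ and $b=c=(1,\dots,1,\varepsilon)^*$. The first $k$ pivots are positive for $\varepsilon=0$, and hence for small $\varepsilon\ne0$. There are only $k$ distinct singular values, so $r_k^{\rm LSQR}=0$. But $r_k=\pi(A)b$ for a nonzero polynomial of degree at most $k$, and $k+1$ distinct eigenvalues are represented in $b$. Hence $r_k\ne0$.

*Example 3.* A matrix is totally nonnegative if all its minors are nonnegative. Suitable orthogonal reductions are known to preserve this property [9]. Suppose that $c\neq0$ and that the bordered matrices $(b,A)$ and $(c,A^*)$ are totally nonnegative. We show that $c$ is definite. By (2.4),
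$$K_{k+1}=(b,A)\begin{bmatrix}1&0\\0&L_k\end{bmatrix},\qquad L_{k+1}=(c,A^*)\begin{bmatrix}1&0\\0&K_k\end{bmatrix}.$$
By induction and the Cauchy–Binet formula, all minors of order $k$ of $K_k$ and $L_k$ are nonnegative. The same formula gives $D_k\ge0$, so $\tau_k\ge0$ for $k\le N$. We know that $\tau_N\ne0$. If $k<N$ were the first index with $\tau_k=0$, then (2.3) would give $\tau_{k+1}<0$. Hence all pivots are positive.

The hypothesis holds for every nonsingular totally nonnegative $A$ with $b=c=e_1$. On these problems the default choice $c=b$ of [15] makes USYMQR at least as good as LSQR at every step until the process stops.

## 7. Conclusions

The polar vector of Saunders, Simon, and Yip is one point of a convex cone of starting vectors for which their process has positive pivots. For a real nonsingular matrix, in exact arithmetic, we have shown that

- the vectors whose first $k$ pivots are positive form a convex cone, which is a hyperbolicity cone for $k\le m$ and is empty otherwise;
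- all pivots are positive exactly for the nonzero nonnegative combinations of Tikhonov solutions and $A^*b$;
- if the first $k+1$ pivots are positive, USYMQR is not behind LSQR at step $k$, the singular values of $T_k$ and $T_{k+1}$ interlace, and one of the two residuals satisfies a bound with the $\sqrt\kappa$ rate.

These results do not by themselves give a cheaper general solver. Definite vectors are rare: by Theorem 3 they lie either in a proper subspace or in one orthant of the right singular basis, so a uniformly random direction is definite with probability at most $2^{-n}$. Moreover, every matrix-vector algorithm needs $\Omega(\kappa\log(1/\varepsilon))$ products in the worst case to reach a relative residual $\varepsilon$ [3], so the cost of producing a vector as in Theorem 7 cannot be neglected. We have not examined how much of the behavior described here survives rounding errors.

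## REFERENCES

[1] A. BRANQUINHO, A. FOULQUIÉ-MORENO, AND M. MAÑAS, *Spectral theory for bounded banded matrices with positive bidiagonal factorization and mixed multiple orthogonal polynomials*, Adv. Math., 434 (2023), 109313.

[2] A. BUTTARI, D. ORBAN, D. RUIZ, AND D. TITLEY-PELOQUIN, *A tridiagonalization method for symmetric saddle-point systems*, SIAM J. Sci. Comput., 41 (2019), pp. S409–S432.

[3] M. DEREZIŃSKI, E. N. EPPERLY, AND R. A. MEYER, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842, 2026.

[4] R. M. FOSTER, *A reactance theorem*, Bell System Tech. J., 3 (1924), pp. 259–267.

[5] F. R. GANTMACHER, *The Theory of Matrices*, Vol. 2, Chelsea, New York, 1959.

[6] L. GÅRDING, *An inequality for hyperbolic polynomials*, J. Math. Mech., 8 (1959), pp. 957–965.

[7] G. H. GOLUB, M. STOLL, AND A. WATHEN, *Approximation of the scattering amplitude and linear systems*, Electron. Trans. Numer. Anal., 31 (2008), pp. 178–203.

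[8] A. GREENBAUM, *Iterative Methods for Solving Linear Systems*, SIAM, Philadelphia, 1997.

[9] P. KOEV, *Accurate eigenvalues and SVDs of totally nonnegative matrices*, SIAM J. Matrix Anal. Appl., 27 (2005), pp. 1–23.

[10] M. G. KREIN AND A. A. NUDELMAN, *The Markov Moment Problem and Extremal Problems*, American Mathematical Society, Providence, RI, 1977.

[11] A. MONTOISON AND D. ORBAN, *TriCG and TriMR: Two iterative methods for symmetric quasi-definite systems*, SIAM J. Sci. Comput., 43 (2021), pp. A2502–A2525.

[12] E. M. NIKISHIN AND V. N. SOROKIN, *Rational Approximations and Orthogonality*, American Mathematical Society, Providence, RI, 1991.

[13] C. C. PAIGE AND M. A. SAUNDERS, *LSQR: An algorithm for sparse linear equations and sparse least squares*, ACM Trans. Math. Software, 8 (1982), pp. 43–71.

[14] L. REICHEL AND Q. YE, *A generalized LSQR algorithm*, Numer. Linear Algebra Appl., 15 (2008), pp. 643–660.

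[15] M. A. SAUNDERS, H. D. SIMON, AND E. L. YIP, *Two conjugate-gradient-type methods for unsymmetric linear equations*, SIAM J. Numer. Anal., 25 (1988), pp. 927–940.

[16] R. L. SCHILLING, R. SONG, AND Z. VONDRAČEK, *Bernstein Functions: Theory and Applications*, 2nd ed., De Gruyter, Berlin, 2012.

[17] D. SERRE, *Weyl and Lidskiĭ inequalities for general hyperbolic polynomials*, Chin. Ann. Math. Ser. B, 30 (2009), pp. 785–802.

[18] R. VANDEBRIL, *On tridiagonal matrices unitarily equivalent to normal matrices*, Linear Algebra Appl., 432 (2010), pp. 3079–3099.
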